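# Multi-task GP-UCB: A Short Proof of the Regret Bound with the Correct Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task GP-UCB optimizes $n$ correlated black-box functions by querying each of them once per round. The main theorem of Dai et al. (2020) states that, with high probability, its regret is at most $\sqrt{CT\beta_T\gamma_T}$ at every horizon $T$, where $C=8/(n\log(1+\sigma^{-2}))$. That theorem cannot be proved as stated: we show that it is false for every $n\ge2$ and every noise level. Under the same hypotheses, we prove it with the constant $8/\log(1+n\sigma^{-2})$, and show that no smaller constant is possible. We also prove the original inequality, with its original constant, at all horizons past an explicit threshold, and at every horizon when the tasks are independent. The corrected bound needs only one Gaussian tail estimate, one determinant inequality and one use of Cauchy–Schwarz.

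**Keywords:** Bayesian Optimization, Multi-task Optimization, Regret Bounds

## 1. Introduction

When several expensive design problems are related, an experiment on one of them carries information about the others. Dai et al. (2020) exploit this with MT-GP-UCB, which keeps a joint Gaussian process model of $n$ tasks and selects one query per task by an upper confidence bound. Their Theorem 1 asserts that the task-averaged cumulative regret satisfies

$$\mathbb P\Big(R_T\le\sqrt{CT\beta_T\gamma_T}\ \text{ for all }T\ge1\Big)\ge1-\delta,\qquad C:=\frac{8}{n\log(1+\sigma^{-2})}.\tag{1}$$

Here $\sigma^2$ is the noise variance, $\beta_T$ is the exploration parameter and $\gamma_T$ is the maximum information gain of $T$ rounds.

The question we study is how simply such a guarantee can be proved. Statement (1) first needs a correction. Its published proof counts the $n$ observations of a round as independent sources of information, although correlated tasks may all reveal the same thing. A two-point example shows that the conclusion fails as well. The factor $n$ belongs inside the logarithm:

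$$C^\star:=\frac{8}{\log(1+n\sigma^{-2})}.$$

We give a short, self-contained proof of (1) with $C^\star$ in place of $C$, and show that $C^\star$ is optimal. Two more lines show that the inequality with $C$ holds after an initial period. In particular, the no-regret conclusion of Dai et al. (2020) stands.

## 2. Related Works

### 2.1 Gaussian Processes

We use the following textbook facts (Williams and Rasmussen, 2006; Srinivas et al., 2012). Suppose a Gaussian process $f$ with kernel $k$ is observed at a fixed list of points, with independent $\mathcal N(0,\sigma^2)$ noise. Let $K$ be the kernel matrix of the list, and let $\mathbf k(z)$ be the vector of covariances between the list and $z$. The posterior is Gaussian, with covariance

$$k(z,z')-\mathbf k(z)^\top(K+\sigma^2I)^{-1}\mathbf k(z').$$

This does not depend on the observed values, and adding observations cannot increase a variance. The mutual information between $f$ and the observations is $\frac12\log\det(I+\sigma^{-2}K)$.

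The posterior formulas also hold when each query is chosen from earlier observations, because the likelihood of $f$ is the same as for a fixed list.

### 2.2 Bayesian Optimization with Gaussian Processes

Srinivas et al. (2012) prove the case $n=1$ of (1). They construct confidence bands, deduce a bound on each round's regret, compute the information gain by the entropy chain rule, and compare each variance with its logarithm. The plan of passing from regret to variances to information is theirs, and our Lemma 3 merges their Lemmas 5.1 and 5.2 into a single estimate. Their proof is already short, so for $n=1$ our saving is modest.

### 2.3 Multi-task and Batch Optimization

The closest earlier bound that we know is due to Nika et al. (2025), for combinatorial Gaussian process bandits. In our normalization, and with a slightly larger $\beta_t$, their constant is $8(\lambda^*+\sigma^2)/n$. Here $\lambda^*$ is the largest eigenvalue of the covariance matrices of the selected batches. This constant can be below $C^\star$ for weakly correlated tasks, and exceeds it in the worst case $\lambda^*=n$. Sandberg et al. (2023) obtain related bounds in expectation. Chowdhury and Gopalan (2021) treat multiple objectives queried at a common point.

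The inequality $\det(I+A)\ge1+\operatorname{tr}A$ is a known tool for batches. Oetomo et al. (2019) use it to repair a different faulty identity in linear bandits, and our Lemma 4 is the Gaussian process form of their lemma. Discarding observations to compare a batch with a sequential problem, as we do for Theorem 1(c), is also standard (Vakili et al., 2021).

Chan et al. (2021) and Takeno and Iwazaki (2026) show, in other settings, that batching costs only an additive burn-in term. Their arguments isolate a set of bad rounds and count it. Our Theorem 1(b) expresses the same phenomenon, but Jensen's inequality replaces the case distinction and gives exactly the constant $C$. We know of no earlier counterexample to (1), and no earlier determination of the best constant.

## 3. The Multi-task GP-UCB Algorithm

Let $\mathcal X$ be a set of $N$ points. The tasks $f^1,\dots,f^n:\mathcal X\to\mathbb R$ are jointly Gaussian, with a known mean and a known covariance $k\le1$. Dai et al. (2020) take $k$ to be a product of a kernel on $\mathcal X$ and a kernel on tasks. Our upper bounds do not need this structure, and our counterexamples have it.

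In round $t$ the learner selects $x_t^1,\dots,x_t^n$ and then observes $y_t^i=f^i(x_t^i)+\epsilon_t^i$. The noises are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. Write $\mu^i_{t-1}(x)$ and $\sigma^i_{t-1}(x)$ for the posterior mean and standard deviation of $f^i(x)$ given all earlier rounds. MT-GP-UCB selects

$$x_t^i\in\arg\max_{x\in\mathcal X}\ \mu_{t-1}^i(x)+\beta_t^{1/2}\sigma_{t-1}^i(x).\tag{2}$$

The rule is printed in Dai et al. (2020) with exponent $-1/2$, while their analysis uses $+1/2$. We follow the analysis. The counterexamples apply to both versions.

The cumulative regret is

$$R_T:=\frac1n\sum_{t=1}^T\sum_{i=1}^n\Big(\max_xf^i(x)-f^i(x_t^i)\Big).$$

## 4. Theoretical Analysis

This section states the guarantees, and Appendix A proves them. The maximum information gain is

$$\gamma_T:=\max\ \tfrac12\log\det(I+\sigma^{-2}K),$$

where $K$ is the $nT\times nT$ prior covariance matrix of $(f^i(x_t^i))_{t\le T,\,i\le n}$. The maximum is over all fixed choices of queries, with repetitions allowed. Let $\gamma_T^i$ be the same quantity for task $i$ alone.

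**Theorem 1** *Let $\delta\in(0,1)$ and run MT-GP-UCB with $\beta_t=2\log(nNt^2\pi^2/(6\delta))$. With probability at least $1-\delta$, the following hold simultaneously.*

*(a) For every $T\ge1$,*
$$R_T\le\sqrt{C^\star T\beta_T\gamma_T}.$$

*(b) For every $T$ such that $T\ge 2n\gamma_T/\log(1+n\sigma^{-2})$,*
$$R_T\le\sqrt{CT\beta_T\gamma_T}.$$

*(c) For every $T\ge1$,*
$$R_T\le\sqrt{CT\beta_T\textstyle\sum_{i=1}^n\gamma_T^i}.$$

The matrix $K$ has rank at most $nN$ and trace at most $nT$, so $\gamma_T\le\frac{nN}2\log(1+nT\sigma^{-2})$. Part (a) therefore gives $R_T/T\to0$. Moreover, the condition in (b) holds for all $T$ beyond a threshold depending only on $n$, $N$ and $\sigma$.

If the tasks are independent, then $K$ is block diagonal when ordered by task, and $\gamma_T=\sum_i\gamma_T^i$. In that case (c) is exactly (1). For general tasks, the constant in (a) cannot be lowered.

**Theorem 2** *Fix $n\ge1$, $\sigma>0$ and $0<c<C^\star$. There is an instance with $N=2$ and a product kernel $k\le1$ on which, for all sufficiently small $\delta$, MT-GP-UCB satisfies*

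$$\mathbb P\big(R_1>\sqrt{c\beta_1\gamma_1}\big)>\delta.$$

For $n\ge2$ we have $(1+\sigma^{-2})^n>1+n\sigma^{-2}$, which means $C<C^\star$. Hence (1) is false for every $n\ge2$ and every $\sigma>0$.

## 5. Synthetic Examples

Both examples use $n$ identical linear tasks:

$$\mathcal X=\{-1,1\},\qquad f^i(x)=xZ,\qquad Z\sim\mathcal N(m,1).\tag{3}$$

The kernel is the product of $xx'$ and the constant task kernel $1$. Every choice of queries gives $K=zz^\top$ for some $z\in\{-1,1\}^{nT}$, so

$$\gamma_T=\tfrac12\log(1+nT\sigma^{-2}).\tag{4}$$

### 5.1 The Information in One Round

Lemma 5 of Dai et al. (2020) assigns the first round of (3) the information gain $\frac n2\log(1+\sigma^{-2})$. For $n\ge2$ this exceeds the true value (4). Their proof equates the conditional entropy of a batch with the sum of the conditional entropies of its entries. In general that sum is only an upper bound, and their regret argument needs the opposite inequality.

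The ratio of their value to the true one is exactly $C^\star/C$. Taking $m=1$ in (3) turns this discrepancy into Theorem 2.

### 5.2 Failure at a Fixed Confidence Level

The failure is not limited to very small $\delta$, or to the rule (2). Take $m=0$, $\sigma=1$ and $\delta=0.1$. With $n=1000$ tasks, every algorithm violates the inequality in (1) at $T=1$ with probability above $0.15$.

For large $n$ the violation persists at all horizons $T\le c_0n/\log^2n$, where $c_0>0$ is an absolute constant. On the same instance, Theorem 1(b) applies at all $T\ge3n$. The initial period excluded in (b) thus has the right length here, up to a factor of order $\log^2n$. Appendix B contains the calculations.

## 6. Conclusion and Future Work

The regret bound of Dai et al. (2020) holds at all horizons once its constant is changed to $8/\log(1+n\sigma^{-2})$, and this is the smallest valid constant depending only on $n$ and $\sigma$. The original constant remains valid for long horizons and for independent tasks. Our optimality argument lets $\delta$ tend to zero, and we have not determined the best constant for a prescribed $\delta$.

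## Appendix A. Proofs

Write $s_t^i:=\sigma_{t-1}^i(x_t^i)$ and $v_t:=\sum_i(s_t^i)^2$. Since $k\le1$, we have $0\le v_t\le n$. We first estimate each optimality gap directly, without constructing confidence bands.

**Lemma 3** *With probability at least $1-\delta$, we have $f^i(x)-f^i(x_t^i)\le2\beta_t^{1/2}s_t^i$ for all $t$, $i$ and $x$.*

**Proof** Fix $t,i,x$ and put $a=\sigma_{t-1}^i(x)$. Given the earlier rounds and the current queries, $f^i(x)-f^i(x_t^i)$ is Gaussian. Its mean is at most $\beta_t^{1/2}(s_t^i-a)$ by (2), and its standard deviation is at most $s_t^i+a$. To exceed $2\beta_t^{1/2}s_t^i$, it must therefore exceed its mean by more than $\beta_t^{1/2}$ standard deviations. This has probability at most $e^{-\beta_t/2}=6\delta/(nN\pi^2t^2)$. These bounds sum to $\delta$ over $t,i,x$. ∎

The second lemma is deterministic.

**Lemma 4** *For every sequence of queries, $\sum_{t=1}^T\log(1+\sigma^{-2}v_t)\le2\gamma_T$.*

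**Proof** Let $S_t$ be the posterior covariance matrix of $(f^i(x_t^i))_{i\le n}$ before round $t$, so that $\operatorname{tr}S_t=v_t$. Partition $K+\sigma^2I$ into blocks by round. By the covariance formula in Section 2.1, its successive Schur complements are $S_t+\sigma^2I$. Hence

$$e^{2\gamma_T}\ge\det(I+\sigma^{-2}K)=\prod_{t=1}^T\det(I+\sigma^{-2}S_t)\ge\prod_{t=1}^T(1+\sigma^{-2}v_t).$$

The last step applies $\prod_j(1+\lambda_j)\ge1+\sum_j\lambda_j$ to the eigenvalues $\lambda_j\ge0$ of $\sigma^{-2}S_t$. ∎

We can now prove the regret bounds.

**Proof of Theorem 1** For $v\ge0$ define

$$h(v):=\sigma^2\int_0^1(1+\sigma^{-2}v)^u\,du,\qquad\text{so that}\qquad\frac v{h(v)}=\log(1+\sigma^{-2}v).$$

The integral shows that $h$ is positive, increasing and concave. In this notation $C=8h(1)/n$ and $C^\star=8h(n)/n$, and Lemma 4 reads $\sum_tv_t/h(v_t)\le2\gamma_T$.

Work on the event of Lemma 3. Since $\beta_t\le\beta_T$, Cauchy–Schwarz over the pairs $(t,i)$ gives

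$$R_T^2\le\frac{4\beta_T}{n^2}\Big(\sum_{t,i}s_t^i\Big)^2\le\frac{4\beta_T}{n^2}\Big(\sum_{t,i}\frac{(s_t^i)^2}{h(v_t)}\Big)\Big(\sum_{t,i}h(v_t)\Big)\le\frac{8\beta_T\gamma_T}{n}\sum_{t=1}^Th(v_t).\tag{5}$$

*(a)* Insert $h(v_t)\le h(n)$ into (5).

*(b)* The condition on $T$ is $2h(n)\gamma_T\le T$, so $\sum_tv_t\le h(n)\sum_tv_t/h(v_t)\le T$. Jensen's inequality gives $\sum_th(v_t)\le Th(\frac1T\sum_tv_t)\le Th(1)$. Insert this into (5).

*(c)* Regard the realized queries as a fixed list. Let $w_t^i$ be the posterior variance of $f^i(x_t^i)$ computed from the earlier queries of task $i$ only, so that $(s_t^i)^2\le w_t^i\le1$. Lemma 4 for this single task gives

$$\sum_tw_t^i\le h(1)\sum_t\frac{w_t^i}{h(w_t^i)}\le2h(1)\gamma_T^i.$$

By the first inequality in (5) and Cauchy–Schwarz,

$$R_T^2\le\frac{4T\beta_T}{n}\sum_{t,i}w_t^i\le CT\beta_T\sum_i\gamma_T^i.\qquad∎$$

It remains to show that the constant in (a) is optimal.

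**Proof of Theorem 2** Use (3) with $m=1$. Both points have prior variance $1$, and $x=1$ has the larger prior mean. Every task therefore queries $x=1$ in the first round, whatever the exploration coefficient, and $R_1=|Z|-Z$.

Write $c=\theta^2C^\star$ with $0<\theta<1$, and put $b=\beta_1^{1/2}$. By (4) we have $C^\star\gamma_1=4$, so $\sqrt{c\beta_1\gamma_1}=2\theta b$. The variable $G=1-Z$ is standard normal. Integrating its density over $[1+\theta b,\,2+\theta b]$ gives

$$\mathbb P(R_1>2\theta b)=\mathbb P(G>1+\theta b)\ge\frac1{\sqrt{2\pi}}e^{-(2+\theta b)^2/2}.$$

The definition of $\beta_1$ with $N=2$ says that $\delta=\frac{n\pi^2}3e^{-b^2/2}$. As $\delta\to0$ we have $b\to\infty$. Because $\theta<1$, the ratio of the displayed lower bound to $\delta$ then tends to infinity. ∎

## Appendix B. Additional Details on the Examples

### B.1 Calculations for Section 5.2

Take (3) with $m=0$, $\sigma=1$ and $\delta=0.1$. For any algorithm, the average first query $\bar x=\frac1n\sum_ix_1^i$ is independent of $Z$, and

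$$R_T\ge R_1=|Z|-\bar xZ.$$

By symmetry, the event $\{|Z|>1,\ \bar xZ\le0\}$ has probability at least $\mathbb P(Z>1)>0.15$. On this event $R_T>1$ for all $T$.

By (4), the square of the bound claimed in (1) is

$$CT\beta_T\gamma_T=\frac{8T}{n\log2}\,\log\Big(\frac{10\pi^2nT^2}{3}\Big)\log(1+nT).$$

For $n=1000$ and $T=1$ this is less than $0.84$. For $n\ge2$ and $T\le n$ it is $O(T\log^2n/n)$. It is therefore below $1$ whenever $T\le c_0n/\log^2n$, for a small enough absolute constant $c_0$.

The condition in Theorem 1(b) becomes $\log(1+nT)/T\le\log(1+n)/n$. It holds at $T=3n$ because $1+3n^2\le(1+n)^3$. The left side decreases in $T$, so it holds for all $T\ge3n$.

### B.2 Nonsingular Kernels

The failure of (1) does not depend on the kernels being singular. Fix a $\delta$ for which the inequality of Theorem 2 holds, and replace each of the two kernel matrices $A$ in (3) by $(1-\varepsilon)A+\varepsilon I$. The prior means and variances are unchanged, and so are the first queries.

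As $\varepsilon\to0$, the quantity $\gamma_1$ converges to its value in (4), and $R_1$ converges in distribution to $|Z|-Z$. This limit has no atom at a positive value. The strict inequality of Theorem 2 therefore persists for all small $\varepsilon>0$.
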